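\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Exact Poisson-Gaussian Mixtures: Finite Skeletons and a Gevrey Threshold for Spatial Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A Poisson-Gaussian mixture process (POGAMP) has a freely chosen density at the points of a Poisson process and is a conditional Gaussian process elsewhere. We ask which laws on continuous paths over a $d$-dimensional cube have this form exactly, at a finite rate and with measurable densities. When any finite point process is allowed as the skeleton, we give a necessary and sufficient condition. For the Poisson case we take a base process of Mat\'ern-type smoothness $\nu$ and a density $F(\int g(Y(s))\,ds)$, where $F$ is continuous and $g$ is nonconstant, bounded, Lipschitz and $C^1$. This law is a POGAMP if $F$ is positive and of Gevrey order $\nu/d$ on the closed range of the integral, and only if $F$ is positive there and locally of that order in the interior. The two conditions coincide when $\nu<d$. All $p$-point interactions with bounded derivatives up to order $p$ give POGAMPs if and only if $\nu\ge d(1-1/p)$. For a continuous one-point potential, a finite skeleton exists if and only if the potential is bounded above, and the thinning skeleton used in exact simulation then has the least possible mean size. For nonconstant, bounded, Lipschitz $C^1$ potentials, the best possible tail of the size is $(n!)^{-1-\nu/d}$, up to exponential factors.
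\end{abstract}

\section{Introduction}

A random field can be handled without discretization error if it has a finite skeleton. By this we mean a finite random set of locations such that, given the values there, the rest of the field is a known conditional Gaussian process (GP). Any further value can then be drawn when it is needed. Non-Gaussian geostatistical models, such as those of \citet{bev21}, are usually built in other ways, and it is seldom clear whether a given law has a skeleton.

Skeletons have so far been found one model at a time. \citet{br05} and \citet{bpr06} obtained them for diffusions whose Girsanov potential is bounded. \citet{amm09} and \citet{gg18} obtained them for the posterior of a Cox process with a bounded link. These constructions all expand an exponential, and can be read as Poisson thinning. For unbounded potentials, \citet{bpr08} gave up the Gaussian remainder and conditioned on bounds for the path as well.

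\citet{gpa22} turned the device into a model. Their Poisson-Gaussian mixture process (POGAMP) uses a Poisson skeleton and an arbitrary density for the values on it. They argue for its flexibility through a limit of finite-dimensional distributions as the Poisson rate tends to infinity. Inference, however, is carried out at a finite rate. Their definition thus raises a question that the earlier algorithms did not: which path laws are of this form exactly?

The closest theory concerns Bernoulli factories, which turn independent coins of unknown bias $t$ into a coin of bias $F(t)$. \citet{ko94} characterized the possible functions $F$. \citet{np05} showed that exponential tails for the number of coins correspond to analyticity of $F$, and \citet{jt15} proved impossibility results for nonnegative unbiased estimation from unbounded inputs. These results assume independent inputs and require correctness for every input distribution. In our problem the locations may be chosen freely, nearby values predict each other, and correctness is needed only for almost every Gaussian path. The answers turn out to depend on the smoothness of the field.

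The main results are as follows.
\begin{enumerate}
\item[(1)] For any nondegenerate continuous GP on a cube, we characterize all laws that have a finite skeleton (Theorem \ref{t:fatou}).
\item[(2)] For a base GP of smoothness $\nu$ and densities that are continuous functions of one bounded smooth spatial average, the regularity that a Poisson skeleton requires is Gevrey order $\nu/d$ (Theorem \ref{t:gevrey}). The critical order itself is attained. The result is an equivalence for $\nu<d$, and for $\nu\ge d$ it leaves open only the behavior at the two ends of the range. It yields a sharp threshold for smooth bounded $p$-point interactions (Theorem \ref{t:pbody}).
\item[(3)] For the same base GPs and continuous one-point potentials, the upper bound that exact algorithms assume is necessary, and their skeleton is optimal in mean size. For nonconstant, bounded, Lipschitz $C^1$ potentials it is not optimal in the tail, and we find the optimal tail up to exponential factors (Theorem \ref{t:gibbs}).
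\end{enumerate}
The main construction is a Newton interpolation series whose nodes are successive kriging estimates and whose factors are kriging errors.

Section 2 defines skeleton laws and characterizes them. Section 3 presents the series and the results for Poisson skeletons. Section 4 treats skeleton size, diffusions and Cox processes, and Section 5 lists what remains open. Proofs are collected in Appendix \ref{app}.

\section{Processes with a finite Gaussian skeleton}

\subsection{Skeleton laws}

Let $S=(0,1)^d$. The base GP is a Gaussian measure $\G$ on the continuous functions on the closure of $S$, with nonsingular covariance matrices at distinct points of $S$. We write $\E$ for expectation under $\G$. For a finite set $A\subset S$, $Y_A$ is the vector of values on $A$ and $\gamma_A$ is its density under $\G$. The positive constants $c$ and $C$ may change from line to line.

\begin{defn}\label{d:skel}
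\textbf{Skeleton law}. Let $(Y,N)$ be generated in three steps:
\begin{itemize}
\item[i)] $N$ is a random finite subset of $S$, with law $\pi$;
\item[ii)] given $N=A$, the vector $Y_A$ has a density $f_A(z)$, jointly measurable in $(A,z)$;
\item[iii)] given $N=A$ and $Y_A=z$, the path has law $\G(\cdot\mid Y_A=z)$.
\end{itemize}
The law $\cP$ of $Y$ is called a skeleton law, and $N$ is a skeleton of $\cP$. We call $\cP$ a POGAMP if it has a skeleton that is a Poisson process with integrable intensity function.
\end{defn}

The densities $f_A$ need not be consistent under marginalization. \citet{gpa22} impose continuity and integrability conditions on them, whereas we ask only for measurability. Our impossibility results therefore cover their class, and our constructions produce measurable densities.

As in their Proposition 1, the law of $Y$ given $N=A$ has density $h(A,y_A)=(f_A/\gamma_A)(y_A)$ with respect to $\G$. Hence $\Phi=d\cP/d\G$ satisfies, $\G$-almost surely,
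\begin{equation}\label{e:mix}
\Phi(y)=\int h(A,y_A)\,\pi(dA),\qquad h\ge0 .
\end{equation}
Conversely, every probability density of the form \eqref{e:mix} defines a skeleton law, in which $N$ has distribution $\E[h(A,Y_A)]\,\pi(dA)$. Let $\mathcal K$ be the class of all functionals of the form \eqref{e:mix}, normalized or not. It is closed under countable sums. It is also closed under products, by taking the union of two independent sets.

\subsection{Characterization}

\begin{thm}\label{t:fatou}
\textbf{Existence of a finite skeleton}. A probability measure $\cP$ on paths is a skeleton law if and only if
\[
\liminf_{m\to\infty}\int U_m\,d\cP\ge1
\]
for every sequence of measurable functionals $U_m\ge0$ such that
\begin{equation}\label{e:test}
\E\big(1-\E[U_m\mid Y_A]\big)_+\longrightarrow0\qquad\text{for each finite }A\subset S.
\end{equation}
\end{thm}

The criterion makes no reference to a point process, and it is much stronger than absolute continuity. Suppose that the Cameron--Martin space of $\G$ contains $C_c^\infty(S)$, and that $0<\G(\max Y\le a)<1$. The density proportional to $1+\mathbf 1[\max Y>a]$ belongs to $\mathcal K$, because we can search a dense sequence of locations for the first exceedance. The density proportional to $1+\mathbf 1[\max Y\le a]$ does not. To see this, let $k_m$ be smooth bumps of height $m$ with disjoint supports, and let $U_m$ be the density of the law of $Y+k_m$. Then \eqref{e:test} holds, while $\int U_m\,d\cP=\E\,\Phi(Y+k_m)$ tends to $\min\Phi<1$.

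\subsection{Poisson skeletons}

We say that a functional $X$ has the \emph{kernel} $(h_k)_{k\ge0}$ if
\begin{equation}\label{e:kernel}
X(y)=h_0+\sum_{k\ge1}\int_{S^k}h_k\big(u,y(u)\big)\,du,\qquad h_k\ge0,
\end{equation}
where $y(u)=(y(u_1),\dots,y(u_k))$. Kernels are always nonnegative. The \emph{weights} of the kernel under a law $\Gamma$ are
\[
w_k=k!\,\operatorname*{ess\,sup}_{u\in S^k}\E_\Gamma\,h_k\big(u,Y(u)\big),
\]
with $\Gamma=\G$ unless stated otherwise. If $X$ is a probability density, $w_k$ bounds the $k$-point Janossy density of the associated skeleton, so $P(|N|=k)\le w_k/k!$.

\begin{proposition}\label{p:poisson}
A law is a POGAMP with bounded intensity if and only if a version of its density has a kernel with $h_0>0$ and $w_k\le C^{k+1}$ for all $k$. The intensity can then be taken constant.
\end{proposition}

\section{Exact representations at a finite rate}

\subsection{Smoothness of the base process}

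\begin{defn}\label{d:smooth}
\textbf{Smoothness}. The base GP has smoothness $\nu>0$ if:
\begin{itemize}
\item[i)] $\sup_{s\in S}\operatorname{Var}(Y(s)\mid Y_A)\le C\delta^{2\nu}$ whenever every point of $S$ lies within distance $\delta$ of the finite set $A$;
\item[ii)] every $k\in C_c^\infty(S)$ lies in the Cameron--Martin space $\mathcal H$, and $\|k\|_{\mathcal H}\le C\|k\|_{H^{\nu+d/2}(\R^d)}$.
\end{itemize}
\end{defn}

This holds for stationary GPs whose spectral density is bounded above and below by positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$, and in particular for the Mat\'ern family. In that case i) is the power function bound of \citet{ws93}, and ii) holds because the reproducing kernel space on $\R^d$ is $H^{\nu+d/2}$. The Brownian bridge has smoothness $1/2$. From now on $\G$ has smoothness $\nu$, and we put
\[
\kappa=\nu/d .
\]

\subsection{A Newton series driven by kriging}\label{s:newton}

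Let $K$ be a closed, bounded, convex subset of a separable Banach space. The main example is $K=[0,1]$. Let $g:S\times\R\to K$ be measurable, with
\[
\|g(u,a)-g(u,b)\|\le\min(|a-b|,D),\qquad\text{and put}\qquad T(y)=\int_S g(u,y(u))\,du .
\]
For an infinitely differentiable $F:K\to\R$, let $M_k=\sup_K\|F^{(k)}\|$. Define the $k$-linear form
\[
F[t_0,\dots,t_k]=\int F^{(k)}(\tau_0t_0+\dots+\tau_kt_k)\,d\tau ,
\]
where the integral is over the standard simplex, of volume $1/k!$. On the line this is the usual divided difference. In several variables it is the form used for Kergin interpolation \citep{mic80}.

Let $\Gamma$ be $\G$, or $\G$ conditioned on finitely many values. Given a path $y$ and locations $u_1,u_2,\dots$, let $\hat y_i$ be the kriging mean under $\Gamma$ based on $y(u_1),\dots,y(u_i)$. Set
\[
t_i=T(\hat y_i),\qquad r_i=g(u_i,y(u_i))-g(u_i,\hat y_{i-1}(u_i)).
\]
Finally, let $\varrho_k=\sup_{u\in S^k}(\det\operatorname{Cov}_\G Y(u))^{1/2}$, with $\varrho_0=1$.

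\begin{proposition}\label{p:newton}
\textbf{Kriging-Newton series}. Suppose that $M=\sum_{k\ge0}M_kD^k/k!$ is finite. Then, for every continuous path $y$,
\begin{equation}\label{e:newton}
F(T(y))=F(t_0)+\sum_{k\ge1}\int_{S^k}F[t_0,\dots,t_k](r_1,\dots,r_k)\,du .
\end{equation}
The functional $M+F(T)$ has a kernel whose weights under $\Gamma$ satisfy $w_0\le2M_0$ and
\begin{equation}\label{e:weights}
w_k\le2D\varrho_{k-1}\sum_{j\ge0}\frac{M_{k+j}D^j}{j!},\qquad k\ge1 .
\end{equation}
Moreover, $\varrho_k\le C^k(k!)^{-\kappa}$.
\end{proposition}

If the predictor is never updated, \eqref{e:newton} is the Taylor series behind the Poisson estimators of \citet{fpr08}. With updating, each location serves both as a Monte Carlo sample and as a design point for all later factors. This produces the gain $(k!)^{-\kappa}$.

\subsection{The Gevrey threshold}

A function $F$ is \emph{of Gevrey order} $\kappa$ on an interval if it is infinitely differentiable there and $\sup|F^{(k)}|\le C^{k+1}(k!)^\kappa$ for all $k$.

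\begin{thm}\label{t:gevrey}
\textbf{Exact POGAMP representation}. Let $\G$ have smoothness $\nu$. Let $g:\R\to[0,1]$ be Lipschitz and $C^1$, with $\inf g=0$ and $\sup g=1$. Let $F\ge0$ be continuous on $[0,1]$, and suppose that
\[
\frac{d\cP}{d\G}=F\Big(\int_Sg(Y(s))\,ds\Big)
\]
is a probability density.
\begin{itemize}
\item[(a)] If $F$ is positive and of Gevrey order $\nu/d$ on $[0,1]$, then $\cP$ is a POGAMP with constant finite intensity.
\item[(b)] If $\cP$ is a POGAMP, then $F$ is positive on $[0,1]$ and of Gevrey order $\nu/d$ on each compact subinterval of $(0,1)$.
\item[(c)] If $\nu<d$, then $\cP$ is a POGAMP if and only if $F$ is positive on $[0,1]$ and extends to an entire function with $|F(z)|\le C\exp(C|z|^{d/(d-\nu)})$ for some $C$.
\end{itemize}
\end{thm}

Such laws arise as posteriors given a noisy measurement of a spatial average. They also arise when the distribution of that average is changed and the conditional law given the average is kept.

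Every positive continuous $F$ gives a skeleton law, by the last step in the proof of Theorem \ref{t:fatou}. Theorem \ref{t:gevrey} therefore measures what is lost by requiring the skeleton to be Poisson. It also shows a qualitative change at $\nu=d$. For $\nu\le d$, an admissible $F$ is determined by its values on any subinterval. For $\nu>d$, it can be a constant plus a bump of arbitrarily small support. By contrast, with independent coins even exponential tails force analyticity \citep{np05}.

\subsection{Interactions between locations}

\begin{thm}\label{t:pbody}
\textbf{Threshold for $p$-point interactions}. Let $\G$ have smoothness $\nu$, and let $p\ge1$ be an integer. The law with density proportional to
\[
\exp\Big\{-\int_{S^p}W\big(u_1,Y(u_1),\dots,u_p,Y(u_p)\big)\,du\Big\}
\]
is a POGAMP for every $W$ with bounded continuous derivatives of orders $0,\dots,p$ if and only if $\nu\ge d(1-1/p)$.
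\end{thm}

In the plane, for example, all such pair interactions are exactly representable over the Mat\'ern base with $\nu=1$. Over the exponential base some are not, whatever the intensity and the densities $f_A$.

\section{The size of a skeleton}

\begin{thm}\label{t:gibbs}
\textbf{Optimal skeletons for one-point potentials}. Let $\G$ have smoothness $\nu$, let $V:\R\to\R$ be continuous, and write $V^*=\sup V$. Suppose that $\cP$ is a probability measure with density proportional to $\exp\{-\int_SV(Y(s))\,ds\}$.
\begin{itemize}
\item[(a)] $\cP$ is a skeleton law if and only if $V^*<\infty$.
\item[(b)] In that case every skeleton satisfies, almost surely,
\[
\E_\cP\big[\,|N|\ \big|\ Y\big]\ge\int_S\big(V^*-V(Y(s))\big)\,ds .
\]
Equality holds for the thinning skeleton which, given $Y$, is Poisson with intensity $V^*-V(Y(s))$.
\item[(c)] If $V$ is bounded, then $\cP$ is a POGAMP with constant intensity $\sup V-\inf V$.
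\item[(d)] If $V$ is nonconstant, bounded, Lipschitz and $C^1$, there are $c,C>0$ such that, for all $n\ge1$, every skeleton satisfies the first inequality below and one fixed skeleton satisfies both:
\[
c^n(n!)^{-1-\nu/d}\le P(|N|\ge n)\le C^n(n!)^{-1-\nu/d}.
\]
\end{itemize}
\end{thm}

The thinning skeleton is the known construction recalled in the Introduction. The contributions here are the necessity in (a), the optimality in (b), and parts (c) and (d).

\subsection{Diffusions}

Consider a nonexplosive diffusion $dX=\alpha(X)\,dt+dB$ with $\alpha\in C^1$. Its bridges have the form in Theorem \ref{t:gibbs}, with $\G$ a Brownian bridge and $V=(\alpha^2+\alpha')/2$. Such a bridge can be cut into finitely many Brownian bridges, in the sense of Definition \ref{d:skel}, exactly when $\alpha^2+\alpha'$ is bounded above. The Ornstein--Uhlenbeck bridge cannot. When $V$ is bounded, the accepted skeleton in the first algorithm of \citet{bpr06}, run with the sharp upper bound, has the least mean size. Under the assumptions of (d), its tail is $1/n!$ up to exponential factors, whereas the optimum is $(n!)^{-3/2}$.

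\subsection{Cox processes}

Suppose that points $x_1,\dots,x_m$ are observed from a Cox process with intensity $\ell(Y(s))$, where $\ell$ is positive and continuous. The posterior density of $Y$ is proportional to $\prod_i\ell(Y(x_i))\exp\{-\int_S\ell(Y(s))\,ds\}$. The proof of (a) applies, using only cubes that avoid the $x_i$ for necessity and adding the $x_i$ to the skeleton for sufficiency. Thus the posterior is a skeleton law if and only if $\ell$ is bounded. In particular, no finite data augmentation of this kind exists for the log-Gaussian Cox process.

\section{Final remarks}

Theorem \ref{t:fatou} covers all laws, but our regularity criteria for Poisson skeletons concern the families in Sections 3 and 4. For $\nu\ge d$ we have not determined the exact condition on $F$ at the endpoints $0$ and $1$. Nor have we decided which potentials that are bounded above, but not below, give POGAMPs.

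The intensities produced by the proofs of Theorems \ref{t:gevrey} and \ref{t:pbody} are finite but may be very large. Our optimality statements concern the size of a skeleton and not the running time of a sampler. Finally, the impossibility results do not apply to methods that also condition on bounds for the path.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem \ref{t:fatou}]
\textbf{(a) Necessity.} If \eqref{e:mix} and \eqref{e:test} hold, dominated convergence gives
\[
\int U_m\,d\cP\ge\int\E\big[h(A,Y_A)\min(1,\E[U_m\mid Y_A])\big]\,\pi(dA)\longrightarrow1 .
\]

\textbf{(b) Approximation from below.} Assume the criterion. Taking $U_m$ to be the indicator of the complement of a $\G$-null set shows that $\cP$ has a density $\Phi$. The duality argument that follows is analogous to the one for sandwiching polynomials in \citet{baz09}.

Fix $\epsilon\in(0,1)$, and let $\mathcal U$ be the convex set of bounded $U\ge0$ with $\E[\Phi U]\le1-\epsilon$. Put $e(U,A)=\E(1-\E[U\mid Y_A])_+$, which is convex in $U$. It is also continuous in $A$, viewed as a tuple of distinct points. Indeed, $A\mapsto\E[U\mid Y_A]$ is $L^1$-continuous for $U=\exp\{i\sum_jc_jY(s_j)\}$ by the kriging formulas. These functions span a dense subspace of $L^1$, and conditional expectations are contractions.

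Let $\mathcal A_j$ be the compact set of tuples of at most $j$ points that are at distance at least $1/j$ from each other and from the boundary of $S$. For some $j$, every $U\in\mathcal U$ satisfies $\max_{\mathcal A_j}e(U,\cdot)\ge1/j$. Otherwise some sequence in $\mathcal U$ would satisfy \eqref{e:test}, contrary to the criterion. In $C(\mathcal A_j)$, the convex set of functions that dominate some $e(U,\cdot)$ is therefore disjoint from the open convex set $\{\psi:\max\psi<1/j\}$. Separating them gives a probability measure $\pi$ on $\mathcal A_j$ with
\[
\int e(U,A)\,\pi(dA)\ge1/j\qquad\text{for all }U\in\mathcal U .
\]

Now work in the $L^1$ space of functions of $(A,Y_A)$ under $\pi\otimes\G$. By the last display, the constant $1$ is at positive distance from the convex set $\{\E[U\mid Y_A]-Z:U\in\mathcal U,\ Z\ge0\}$. A bounded function $h$ separates them strictly, and $h\ge0$ because $Z$ is arbitrary. Hence $\Psi(y)=\int h(A,y_A)\,\pi(dA)$ satisfies
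\[
\E\Psi>\sup_{U\in\mathcal U}\E[\Psi U]=(1-\epsilon)\,r,\qquad r=\inf\{a\ge0:\Psi\le a\Phi\ \text{ a.s.}\}.
\]
It follows that $0<r<\infty$, that $\Psi/r\le\Phi$ and that $\E\Psi/r>1-\epsilon$.

Letting $\epsilon\to0$ along a sequence, we obtain $\Phi=\sup_kc_kp_k$ almost surely. Here each $c_k>0$ is a constant, and each $p_k$ has the form \eqref{e:mix} with $0\le h\le1$ and $\pi$ a probability measure. Both $p_k$ and $1-p_k$ lie in $\mathcal K$.

\textbf{(c) Exact representation.} This step follows the Bernstein polynomial method for Bernoulli factories \citep{ko94,np05}. On $[0,1]^{\mathbb N}$ define
\[
q(p)=\sum_{k\ge1}2^{-k}\frac{c_kp_k}{1+c_k},\qquad H(p)=\frac{\sup_kc_kp_k}{q(p)}\quad(p\ne0),\qquad H(0)=1 .
\]
The function $H\ge1$ is lower semicontinuous. It is thus the limit of a strictly increasing sequence of positive continuous functions $H_j$. By the Stone--Weierstrass theorem there are polynomials $P_j$, each in finitely many coordinates, with $H_j<P_j<H_{j+1}$. So $H=P_1+\sum_j(P_{j+1}-P_j)$ is a sum of strictly positive polynomials.

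By Bernstein's theorem, a polynomial that is strictly positive on a cube is a nonnegative combination of products of the $p_k$ and the $1-p_k$. Since $\mathcal K$ is closed under products and countable sums, $\Phi=q(p)H(p)$ has the form \eqref{e:mix}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:poisson}]
A POGAMP with intensity $\lambda(\cdot)$ has the kernel $h_k=e^{-\int\lambda}\prod_i\lambda(u_i)\,f_u/(\gamma_u\,k!)$, for which $h_0>0$ and $w_k\le(\sup\lambda)^k$.

For the converse, it is enough to realize a skeleton $N$ as a subset of a Poisson process $\Pi$. Indeed, given $(N,\Pi)$, draw $Y$ with density $(f_N/\gamma_N)(y_N)$ with respect to $\G$. Its density given $\Pi$ is then a function of $(\Pi,y_\Pi)$, so $\Pi$ is a skeleton.

The given kernel defines a skeleton $N$ with $P(N=\emptyset)=h_0>0$. For some $L$, its Janossy densities satisfy $j(A)\le L^{|A|}$ when $A\ne\emptyset$. We may assume that $h_0<1$. Take independent Poisson processes $\Pi_1,\dots,\Pi_r$ of rate $L$, and accept each nonempty $\Pi_i$ with probability $j(\Pi_i)/L^{|\Pi_i|}$. Each trial succeeds with probability $e^{-L}(1-h_0)$, and an accepted set has the law of $N$ given $N\neq\emptyset$.

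Choose $r$ so that the probability $a$ of at least one success is at least $1-h_0$. Keep the first accepted set with probability $(1-h_0)/a$, and return $\emptyset$ in all other cases. The result has the law of $N$, and it is contained in $\bigcup_i\Pi_i$, which is Poisson with rate $rL$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:newton}]
\textbf{(a) The series.} Write $T=T(y)$. The fundamental theorem of calculus in the last node gives
\[
F[t_0,\dots,t_{k-1},T]-F[t_0,\dots,t_k]=F[t_0,\dots,t_k,T](\,\cdot\,,\dots,\,\cdot\,,T-t_k).
\]
Put $d_k=F[t_0,\dots,t_k](r_1,\dots,r_k)$ and
\[
R_k=\int_{S^k}F[t_0,\dots,t_{k-1},T](r_1,\dots,r_k)\,du,\qquad R_0=F(T).
\]
We have $T-t_k=\int_Sr_{k+1}\,du_{k+1}$, and none of $t_0,\dots,t_k,r_1,\dots,r_k$ depends on $u_{k+1}$. Hence $R_k=\int d_k\,du+R_{k+1}$. Since $|R_k|\le M_kD^k/k!\to0$, this proves \eqref{e:newton}.

\textbf{(b) Positivity.} We add telescoping envelopes, in the spirit of \citet{lkpr11}. Let $x_i=\|r_i\|\le D$ and $\beta_k=\sum_{l>k}M_lD^{l-k}/l!$, so that $\beta_{k-1}=D(M_k/k!+\beta_k)$. Define
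\[
h_0=M_0+F(t_0),\qquad h_k=d_k+\beta_{k-1}x_1\cdots x_{k-1}-\beta_kx_1\cdots x_k .
\]
From $|d_k|\le x_1\cdots x_kM_k/k!$ we get $0\le h_k\le2\beta_{k-1}x_1\cdots x_{k-1}$. After integration the added terms telescope to $\beta_0=M-M_0$, because $\beta_kD^k\to0$. Thus $(h_k)$ is a kernel of $M+F(T)$, and \eqref{e:kernel} holds for every path.

\textbf{(c) The weights.} We have $x_i\le|Y(u_i)-\hat y_{i-1}(u_i)|$. For fixed $u$, these kriging errors are independent centered normal variables under $\Gamma$. Their variances are at most the corresponding conditional variances under $\G$, whose product is the determinant. So $\E_\Gamma[x_1\cdots x_k]\le\varrho_k$. Together with $k!/(k+j)!\le1/j!$, this gives \eqref{e:weights}.

\textbf{(d) The determinant.} Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\operatorname{Cov}_\G Y(u)$. Condition on a regular grid of at most $m$ points. By Definition \ref{d:smooth} i), this splits the matrix into two positive semidefinite parts, one of rank at most $m$ and one of trace at most $Ckm^{-2\kappa}$. Therefore $\sum_{j>m}\lambda_j\le Ckm^{-2\kappa}$. Taking $m=\lfloor j/2\rfloor$ gives $\lambda_j\le Ckj^{-1-2\kappa}$ for $j\ge2$, and the same bound is clear for $j=1$. The determinant is then at most $C^kk^k(k!)^{-1-2\kappa}\le(Ce)^k(k!)^{-2\kappa}$.
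\end{proof}

The proof of Theorem \ref{t:gevrey} relies on three lemmas. The first two remove the additive constant $M$ in Proposition \ref{p:newton}. The third gives the necessary conditions.

\begin{lemma}\label{l:entire}
In the setting of Section \ref{s:newton}, suppose that $\inf_KF>0$ and $M_k\le C^{k+1}(k!)^\alpha$ with $0\le\alpha<1$. Then $F(T)$ has a kernel with $h_0>0$ and $w_k\le C^{k+1}(k!)^{\alpha-\kappa}$.
\end{lemma}

\begin{proof}
Take $D\ge\operatorname{diam}K$. Let $q$ be the Taylor polynomial of $F$ of degree $l-1$ at a point of $K$, and let $R=F-q$. On $K$ we have $\|R^{(k)}\|\le M_lD^{l-k}/(l-k)!$ for $k\le l$, and $R^{(k)}=F^{(k)}$ for $k\geq l$. Hence
\begin{equation}\label{e:eps}
\sum_{k\ge0}\sup_K\|R^{(k)}\|\frac{D^k}{k!}\le\epsilon_l:=\frac{M_l(2D)^l}{l!}+\sum_{k>l}\frac{M_kD^k}{k!}\longrightarrow0 .
\end{equation}
Let $a=\frac14\inf_KF$, and fix $l$ with $\epsilon_l\le a$. Write $F=a+(a+R)+(q-2a)$.

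By Proposition \ref{p:newton}, $a+R(T)$ has a kernel. Its weights obey the stated bound by \eqref{e:weights}, since $(k+j)!\le2^{k+j}k!\,j!$ and $\alpha<1$.

The polynomial $q-2a$ is at least $a$ on $K$. Its value at $T$ is the integral over $S^n$ of the corresponding U-statistic of the vectors $g(u_i,y(u_i))$, $i\le n$. This U-statistic differs by $O(1/n)$, uniformly, from the value of the polynomial at the sample mean, which lies in $K$. For one sufficiently large $n$ it is therefore a bounded nonnegative kernel on $n$ points. Adding the three kernels proves the lemma.
\end{proof}

Let $\mathcal B_\omega$ be the class of real functions $\varphi$ on $[0,1]$ with $|\varphi^{(k)}|\le\omega^k$ for all $k\ge0$.

\begin{lemma}\label{l:atom}
Let $\kappa\ge1$ and $\epsilon>0$. There are $L_0$ and $\omega_0$ with the following property. Suppose that $\omega\ge\omega_0$, that $\varphi\in\mathcal B_\omega$, and that $g:S\times\R\to[0,1]$ is measurable and $1$-Lipschitz in its second argument. Then $\exp(\epsilon\omega^{1/\kappa})+\varphi(T)$ has a kernel with $w_k\le\exp(\epsilon\omega^{1/\kappa})L_0^k$.
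\end{lemma}

\begin{proof}
Put $n=\omega^{1/\kappa}$, which is assumed large throughout. Since $(n^k/k!)^\kappa\le(2\kappa/\epsilon)^{\kappa k}e^{\epsilon n/2}$, there is $L\ge1$, independent of $\omega$, such that
\begin{equation}\label{e:L}
\omega^k\varrho_{k-1}\le e^{\epsilon n/2}L^k\qquad(k\ge1).
\end{equation}
Let $m_j$ be the least $d$-th power of an integer that is at least $(n/\log^2n)^{(3/2)^j}$. Fix an integer $J$ with $(3/2)^J>5\kappa$, so that $m_J\ge\omega^5$.

We prove the following claim by downward induction on $j=J,\dots,0$. There are numbers $c_j$ and $a_j$ such that, for all $\varphi$ and $g$ as in the lemma and every $\Gamma$ as in Section \ref{s:newton}, the functional $c_j+\varphi(T)$ has a kernel, valid for every path, with weights under $\Gamma$ at most $a_j(3^{J-j}L)^k$. Moreover,
\[
c_j=e^{o(n)},\qquad a_j\le\exp(4m_j\log m_j)\quad(j\ge1),\qquad a_0\le e^{\epsilon n/2+o(n)} .
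\]
The case $j=0$ implies the lemma, after a constant is added to $h_0$. The kernels below are explicit, so they depend measurably on all parameters.

\textbf{(a) The case $j=J$.} Write $\varphi=q+R$ as in Lemma \ref{l:entire}, with $D=1$ and $l=\lceil6\omega\rceil$. Then $\epsilon_l\le1$ in \eqref{e:eps}, $|R^{(k)}|\le e^\omega\omega^k$ and $|q|\le2$. By Proposition \ref{p:newton} and \eqref{e:L}, $1+R(T)$ has a kernel with weights at most $2e^{2\omega+\epsilon n/2}L^k$.

Let $B_r$ be the Bernstein operator of order $r=l^4$. It maps the polynomials of degree below $l$ into themselves. For such a polynomial $p$, Markov's inequality gives
\[
\|B_rp-p\|_\infty\le\|p''\|_\infty/(8r)\le\|p\|_\infty/2 .
\]
Hence $q=B_rp$ for some $p$ with $\|p\|_\infty\le4$. Given $u\in S^r$, let $Z$ be a sum of independent Bernoulli variables with means $g(u_i,y(u_i))$. The mean of $4+p(Z/r)$ lies in $[0,8]$, and its integral over $u$ is $4+q(T)$. This is a kernel on $r$ points with weight at most $8\,r!$. So we can take $c_J=5$ and $a_J=\exp(\omega^5)$.

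\textbf{(b) The step from $j+1$ to $j$.} Write $m=m_j$ and $\theta=n/(\omega\log n)$. Divide $S$ into $m$ equal cubes and draw one pilot point uniformly in each. Let $\hat y$ be the kriging mean under $\Gamma$ based on the values of $y$ at the pilot points.

Let $g_0(u,a)$ be the point nearest to $g(u,a)$ in the interval with center $g(u,\hat y(u))$ and radius $\theta$. For $\tau\in[0,1]$ put $g_\tau=(1-\tau)g_0+\tau g$, and let $T_\tau$ be the associated integral. Each $g_\tau$ takes values in $[0,1]$ and is $1$-Lipschitz in $a$. Put
\[
b(u)=(g-g_0)(u,y(u))\in[-1,1],\qquad\varphi_u=\operatorname{sign}(b(u))\,\varphi'/\omega\in\mathcal B_\omega .
\]
With $c_j=e^{2\omega\theta}+\omega c_{j+1}=e^{o(n)}$, integrating the derivative of $\tau\mapsto\varphi(T_\tau)$ gives
\begin{align*}
c_j+\varphi(T)={}&\big[e^{2\omega\theta}+\varphi(T_0)\big]+\omega c_{j+1}\int_S(1-|b(u)|)\,du\\
&+\omega\int_S\int_0^1|b(u)|\,\big[c_{j+1}+\varphi_u(T_\tau)\big]\,d\tau\,du .
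\end{align*}
To the first bracket apply Proposition \ref{p:newton}, with $D=2\theta$ and with $\Gamma$ conditioned on the pilot values. The second term has a kernel on the single point $u$. To the last bracket apply the induction hypothesis, with $\Gamma$ conditioned on the pilot values and on $y(u)$. Averaging over the pilot points then gives a kernel for $c_j+\varphi(T)$.

It remains to bound its weights. If $b(u)\ne0$, then $|Y(u)-\hat y(u)|>\theta$. This kriging error has variance at most $Cm^{-2\kappa}$. Since $\kappa\ge1$ and $m\ge n/\log^2n$,
\[
\theta m^\kappa=\frac{n}{\log n}\Big(\frac mn\Big)^\kappa\ge\frac{m}{(\log n)^{2\kappa-1}}\ge m^{0.9}.
\]
Therefore $\E_\Gamma|b(u)|\le2\exp(-cm^{1.8})$. The ordered pilot points have density at most $m^m$, and $(m+1+k)!\,m^m\le e^{3m\log m}\,3^kk!$. Using \eqref{e:weights} and \eqref{e:L} for the first bracket, we can take
\[
a_j=e^{3m\log m}\Big(2e^{2\omega\theta+\epsilon n/2}+\omega c_{j+1}+2\omega e^{-cm^{1.8}}a_{j+1}\Big).
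\]
As $m_{j+1}\le2^dm^{3/2}$, we have $a_{j+1}\le\exp(m^{1.6})$, so the last term in parentheses is at most $1$. Thus $a_j\le\exp(3m_j\log m_j+\epsilon n/2+o(n))$. This gives the claim, because $m_j\ge n$ for $j\ge1$ and $m_0\log m_0=o(n)$.
\end{proof}

Write $\Delta_zF(t)=F(t+z)-F(t)$.

\begin{lemma}\label{l:diff}
Let $g$, $F$ and $\cP$ be as in Theorem \ref{t:gevrey}, and fix $t_*\in(0,1)$. There are an open cube $Q\subset S$, an open interval $I\ni t_*$ and constants $c_0,C>0$ with the following property. Let $B_1,\dots,B_l\subset Q$ be disjoint open cubes with volumes $v_i$, and let $0\le s_i\le\eta_i:=c_0v_i^{1+\kappa}$. Then every skeleton $N$ of $\cP$ satisfies
\[
\int_I|\Delta_{s_1}\cdots\Delta_{s_l}F(t)|\,dt\le C^{l+1}\,P(N\text{ meets each of }B_1,\dots,B_l).
\]
\end{lemma}

\begin{proof}
\textbf{(a) Local perturbations.} Choose $a\in\R$ and $\delta,\mu>0$ with $|g'|\ge\mu$ on $[a-2\delta,a+2\delta]$. Fix a nonzero $b\in C_c^\infty((0,1)^d)$ with $0\le b\le\delta$, and put $c_0=\frac\mu2\int b\le\frac18$. Choose disjoint open cubes $B_0$ and $Q$, with closures in $S$, such that
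\[
v_0=|B_0|<\tfrac14\min(t_*,1-t_*),\qquad|Q|\le v_0/8 .
\]
Put $\eta_0=c_0v_0^{1+\kappa}$, so that $\sum_{i\ge1}\eta_i\le\eta_0/8$. Let $I=(t_*-\eta_0/4,\,t_*+\eta_0/4)$.

For $0\le i\le l$, let $b_i$ be $b$ transported to $B_i$ by a translation and a dilation, and let $k_i=\operatorname{sign}(g'(a))\,v_i^\kappa b_i$. For integer $s\ge0$, disjointness of the supports gives
\[
\Big\|\sum_i\xi_ib_i\Big\|_{H^s}^2\le C\sum_i\xi_i^2v_i^{1-2s/d}.
\]
Interpolation extends this to $s=\nu+d/2$. By Definition \ref{d:smooth} ii), $k_\xi=\sum_i\xi_ik_i$ therefore satisfies $\|k_\xi\|_{\mathcal H}^2\le C\sum_i\xi_i^2$.

\textbf{(b) A set of good paths.} Let $\Omega_0$ be the open set of paths with $|y-a|<\delta$ on the closure of $Q\cup B_0$ and $|T(y)-t_*+\eta_0/2|<\eta_0/8$. The support of $\G$ is invariant under adding elements of $C_c^\infty(S)$. By such an addition we can meet the first condition and give $T$ any value strictly between $|Q\cup B_0|$ and $1-|Q\cup B_0|$. So $p_0=\G(\Omega_0)>0$.

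Let $\langle k,Y\rangle$ be the centered Gaussian variable associated with $k\in\mathcal H$. By Markov's inequality, for a constant $C$ not depending on the cubes,
\[
\Omega=\Omega_0\cap\Big\{\sum_{i=0}^l|\langle k_i,Y\rangle|\le C(l+1)\Big\}
\]
has probability at least $p_0/2$. For $X\ge0$, the Cameron--Martin formula reads
\[
\E X(Y)=\E\big[X(Y+k)\exp(-\langle k,Y\rangle-\|k\|_{\mathcal H}^2/2)\big].
\]
Consequently,
\begin{equation}\label{e:cm}
\E\big[\mathbf 1_\Omega\,X(Y+k_\xi)\big]\le C^{l+1}\,\E X(Y)\qquad\text{for }\xi\in[0,1]^{l+1}.
\end{equation}

\textbf{(c) Mixed differences.} Split \eqref{e:mix} as $\Phi=X+\sum_{i=1}^lX_i$. Here $X$ collects the sets $A$ that meet all of $B_1,\dots,B_l$, and $X_i$ collects those for which $B_i$ is the first cube missed. Then $\E X$ is the probability in the statement, and $X_i(y+k_\xi)$ does not depend on $\xi_i$. By the Cameron--Martin and Fubini theorems, for almost every $y$ the decomposition holds at $y+k_\xi$, with finite terms, for almost every $\xi$.

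Fix such a $y\in\Omega$. We have $T(y+k_\xi)=T(y)+\sum_{i=0}^lz_i$, where $z_i=T(y+\xi_ik_i)-T(y)$. On $[0,1]$ the derivative of $z_i$ with respect to $\xi_i$ lies between $2\eta_i$ and $C\eta_i$. We may therefore use $z\in\prod_i[0,2\eta_i]$ as coordinates.

Take the mixed difference in $z_1,\dots,z_l$ with steps $s_1,\dots,s_l$. It annihilates every $X_i$, and leaves $2^l$ signed values of $X$. Averaging over $z\in\prod_i[0,\eta_i]$ and changing variables gives
\[
\frac1{\prod_i\eta_i}\int\Big|\Delta_{s_1}\cdots\Delta_{s_l}F\Big(T(y)+\sum_iz_i\Big)\Big|\,dz\le C^{l+1}\int_{[0,1]^{l+1}}X(y+k_\xi)\,d\xi .
\]
For fixed $z_1,\dots,z_l$, the argument of $F$ covers $I$ as $z_0$ runs over $[0,\eta_0]$. The left side is thus at least $\eta_0^{-1}\int_I|\Delta_{s_1}\cdots\Delta_{s_l}F|$. Integrating over $y\in\Omega$ and applying \eqref{e:cm} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gevrey}]
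\textbf{(a) Sufficiency.} After rescaling $Y$, we may assume that $g$ is $1$-Lipschitz. If $\kappa<1$, apply Lemma \ref{l:entire} with $\alpha=\kappa$ and then Proposition \ref{p:poisson}.

Let $\kappa\ge1$. We first show that, for some $\epsilon>0$ and some positive measure $\mu$,
\begin{equation}\label{e:atoms}
F=\int\varphi_\zeta\,\mu(d\zeta),\qquad\varphi_\zeta\in\mathcal B_{\omega(\zeta)},\qquad\int\exp\big(\epsilon\,\omega(\zeta)^{1/\kappa}\big)\,\mu(d\zeta)<\infty .
\end{equation}
For $\kappa>1$, a function of Gevrey order $\kappa$ on a compact interval extends to a compactly supported function of the same order on $\R$ \citep{bru80}. Repeated integration by parts shows that its Fourier transform is $O(\exp(-c|\zeta|^{1/\kappa}))$. Fourier inversion gives \eqref{e:atoms}, with $\varphi_\zeta$ a cosine of frequency $|\zeta|$.

For $\kappa=1$, $F$ is holomorphic near $[0,1]$. Apply Cauchy's formula on the curve at a small distance $c$ from $[0,1]$. For $z$ on this curve, convexity gives a unit complex number $\vartheta$ with $\operatorname{Re}\vartheta(z-t)\ge c$ for all $t\in[0,1]$. Then
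\[
\frac1{z-t}=\vartheta\int_0^\infty e^{-c\omega}\,e^{\omega(c-\vartheta(z-t))}\,d\omega .
\]
The $k$-th derivative in $t$ of the last factor has modulus at most $\omega^k$. Taking real parts gives \eqref{e:atoms}.

Choose $\omega_1\ge\omega_0$, with $\omega_0$ from Lemma \ref{l:atom}, so large that
\[
a=\int_{\omega(\zeta)>\omega_1}\exp\big(\epsilon\,\omega(\zeta)^{1/\kappa}\big)\,\mu(d\zeta)<\tfrac13\min F .
\]
Write
\[
F=\Big[\int_{\omega(\zeta)\le\omega_1}\varphi_\zeta\,\mu(d\zeta)-a\Big]+\int_{\omega(\zeta)>\omega_1}\Big[\exp\big(\epsilon\,\omega(\zeta)^{1/\kappa}\big)+\varphi_\zeta\Big]\,\mu(d\zeta).
\]
The first bracket is at least $\min F-2a>0$, and Lemma \ref{l:entire} applies to it with $\alpha=0$. Integrating the kernels of Lemma \ref{l:atom} gives a kernel for the second term, with weights at most $aL_0^k$. Proposition \ref{p:poisson} now proves (a).

\textbf{(b) Necessity.} Let $\Lambda$ be the intensity measure of a Poisson skeleton. The empty set contributes $e^{-\Lambda(S)}$ to \eqref{e:mix}. As in Lemma \ref{l:diff}, the law of $T$ has support $[0,1]$. Since $F$ is continuous, $F\ge e^{-\Lambda(S)}$ on $[0,1]$.

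Fix $t_*$, take $Q$ and $I$ from Lemma \ref{l:diff}, and let $n\ge1$. Divide $Q$ into between $2n$ and $2^{d+1}n$ equal cubes, of volume $v\ge c/n$. Keep the $n$ cubes of least $\Lambda$-mass. Each has mass at most $Cv$. Divide each kept cube into $4^d$ equal parts and select the two lightest. Set one aside, and repeat the operation inside the other. This produces disjoint cubes $B_{i,j}$, for $i\le n$ and $j\ge1$, with
\[
|B_{i,j}|=v_j:=4^{-dj}v,\qquad\Lambda(B_{i,j})\le C2^jv_j .
\]
The probability that $N$ meets every cube in a finite subfamily is at most the product of their $\Lambda$-masses.

Put $\eta_j=c_0v_j^{1+\kappa}$ and $A_j\psi(t)=\eta_j^{-1}\int_0^{\eta_j}\psi(t+z)\,dz$. With $\partial$ denoting differentiation,
\[
\partial A_j=\eta_j^{-1}\Delta_{\eta_j},\qquad1-A_j=-\eta_j^{-1}\int_0^{\eta_j}\Delta_z\,dz .
\]
The operator $R_m=1-\prod_{j\le m}(1-A_j)$ therefore satisfies
\[
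\partial R_m=\sum_{j=1}^m\eta_j^{-1}\Delta_{\eta_j}\prod_{r<j}(1-A_r).
\]
Expand $(\partial R_m)^nF$ into averages of mixed differences. Apply Lemma \ref{l:diff} to each of them, using the cubes $B_{i,1},B_{i,2},\dots$ for the $i$-th factor. This gives
\[
\|(\partial R_m)^nF\|_{L^1(I)}\le C\Big(\sum_{j\ge1}\eta_j^{-1}\prod_{r\le j}C2^rv_r\Big)^n\le C\Big(Cv^{-\kappa}\sum_{j\ge1}2^j4^{d\kappa j}\prod_{r<j}C2^{-r}\Big)^n .
\]
The last series converges, so the bound is at most $C^{n+1}n^{\kappa n}$, uniformly in $m$.

For a test function $\psi$ we have $\|(1-R_m)^i\psi\|_\infty\le(2^m\eta_m)^i\|\psi^{(i)}\|_\infty$, and the same holds for the transposed operator. Also $2^m\eta_m\to0$, and the total translation in $R_m^n$ is at most the number $\eta_0/8$ in the proof of Lemma \ref{l:diff}. Hence $R_m^nF\to F$ as distributions on $I$. It follows that, for every $n$, $\partial^nF$ is a measure on $I$ of total variation at most $C^{n+1}n^{\kappa n}$. So $F$ is smooth on $I$, and
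\[
\sup_I|F^{(n)}|\le|I|^{-1}\|F^{(n)}\|_{L^1(I)}+\|F^{(n+1)}\|_{L^1(I)}\le C^{n+1}(n!)^\kappa .
\]
A finite covering proves (b).

\textbf{(c) The case $\kappa<1$.} If $\cP$ is a POGAMP, then by (b) $F$ is analytic on $(0,1)$, and its Taylor coefficients at $1/2$ are bounded by $C^{k+1}(k!)^{\kappa-1}$. The Taylor series defines an entire function bounded by $C\exp(C|z|^{1/(1-\kappa)})$, which equals $F$ on $[0,1]$. Conversely, this growth bound and Cauchy's estimate with radius $k^{1-\kappa}$ give Gevrey order $\kappa$ on $[0,1]$, so (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pbody}]
Suppose that $\kappa\ge1-1/p$. Give the finitely supported signed measures on $S\times\R$ the norm
\[
\|\mu\|=\sup\Big\{\int\psi\,d\mu:\ |\psi|\le1,\ \psi\text{ is $1$-Lipschitz}\Big\},
\]
and take the completion, which is separable. Let $g(u,a)$ be the point mass at $(u,a)$, and let $K$ be the closed convex hull of the point masses. The assumptions of Section \ref{s:newton} hold with $D=2$.

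The form $(\mu_1,\dots,\mu_p)\mapsto\int W\,d\mu_1\cdots d\mu_p$ is bounded, as is seen by integrating one variable at a time and using the bounds on the mixed first derivatives of $W$. The density is therefore proportional to $F(T)$, where $F$ is the exponential of a continuous polynomial of degree at most $p$. Cauchy's estimate along complex lines, with radius $k^{1/p}$, and polarization give $M_k\le C^{k+1}(k!)^{1-1/p}$. Lemma \ref{l:entire} and Proposition \ref{p:poisson} show that the law is a POGAMP.

Suppose now that $\kappa<1-1/p$. Take $W(u_1,a_1,\dots,u_p,a_p)=\prod_ig(a_i)$, with $g$ the logistic function. Then $F(t)$ is proportional to $\exp(-t^p)$, an entire function of order $p>1/(1-\kappa)$. By Theorem \ref{t:gevrey}(c), the law is not a POGAMP.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gibbs}]
\textbf{(a) and (b).} If $V^*<\infty$, then $\Phi$ is proportional to
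\[
\sum_{k\ge0}\frac1{k!}\int_{S^k}\prod_{i=1}^k\big(V^*-V(y(u_i))\big)\,du .
\]
This is a kernel, and it defines the thinning skeleton.

Now take any skeleton, an open cube $B\subset S$ and $k\in C_c^\infty(B)$. We alter the path where it has not been inspected, much as \citet{jt15} contaminate an input distribution. For almost every $y$, \eqref{e:mix} holds at both $y$ and $y+k$. Hence
\[
\Phi(y+k)\ge\int_{A\cap B=\emptyset}h(A,y_A)\,\pi(dA)=\Phi(y)\,P(N\cap B=\emptyset\mid Y=y).
\]
Let $k$ range over a countable subset of $C_c^\infty(B)$ that is dense in the uniform norm. The supremum of $\int_BV(y+k)$ over this subset is $|B|V^*$, so almost surely
\[
P(N\cap B=\emptyset\mid Y)\le\exp\Big\{-\int_B\big(V^*-V(Y(s))\big)\,ds\Big\}.
\]
If $V^*=\infty$, then $N$ meets each of infinitely many disjoint cubes, which is impossible. If $V^*<\infty$, summing over the cubes of a regular grid gives
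\[
\E_\cP\big[\,|N|\ \big|\ Y\big]\ge\sum_B\Big(1-\exp\Big\{-\int_B\big(V^*-V(Y(s))\big)\,ds\Big\}\Big).
\]
Letting the mesh tend to zero proves (b).

\textbf{(c).} Let $\lambda=\sup V-\inf V$. The Janossy densities of the thinning skeleton are proportional to $\E\prod_{s\in A}(V^*-V(Y(s)))$, so $j(A\cup\{s\})\le\lambda\,j(A)$. A finite point process with this property can be realized as a subset of a Poisson process of rate $\lambda$ \citep{gk97}. As in the proof of Proposition \ref{p:poisson}, that Poisson process is a skeleton.

\textbf{(d).} Put $g=(V^*-V)/\lambda$, so that $\Phi=F(T)$ with $F(t)=F(0)e^{\lambda t}$. After rescaling $Y$, Lemma \ref{l:entire} with $\alpha=0$ gives a skeleton with $P(|N|=k)\le C^{k+1}(k!)^{-1-\kappa}$. Summing over $k\ge n$ gives the upper bound.

For the lower bound, apply Lemma \ref{l:diff} to $n$ equal cubes of volume $v\ge c/n$, with all steps equal to $\eta=c_0v^{1+\kappa}$. Since $\Delta_\eta^nF=(e^{\lambda\eta}-1)^nF\ge F(0)(\lambda\eta)^n$, every skeleton satisfies
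\[
P(|N|\ge n)\ge c^nn^{-(1+\kappa)n}.
\]
The inequality $n^n\le e^nn!$ completes the proof.
\end{proof}

\end{document}
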